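# The Softmax Bellman Operator on Random Trees: Horizon-Free Error at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case bounds for softmax Q-iteration grow linearly with the horizon $H=1/(1-\gamma)$. We ask whether this price is paid on a typical problem. On a deterministic tree whose rewards are i.i.d. from any bounded law plus Gaussian noise, we prove that it is not. For *every* inverse temperature $\tau>0$, the limiting expected error is bounded independently of $H$, as is the regret of the resulting Boltzmann and greedy policies. For large $\tau$, the error is of order exactly $\tau^{-2}$, uniformly in $\gamma$. This benefit requires giving up non-expansion: every shift-equivariant non-expansive average other than max has error of order $H$ on the same trees. Below an explicit value of its parameter, even the greedy policy of mellowmax has regret of order $H$. The proof propagates errors through quantiles of the value distribution, and needs neither monotonicity nor convergence of the softmax iteration.

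## 1. Introduction

The softmax Bellman operator backs up a Boltzmann-weighted average of the action values. It can expand distances (Littman, 1996) and can have several fixed points (Asadi & Littman, 2017). Song, Parr and Carin (2019) showed that its iterates nevertheless end up in a band below $Q^*$. Pan et al. (2020) bounded the width of this band by $H\log m/\tau$, where $m$ is the number of actions. The factor $H$ cannot be removed in the worst case.

Song et al. also obtained good policies with moderate values of $\tau$. As a possible reason, they noted that softmax approaches max exponentially fast, whereas mellowmax does not. The exponent, however, is $\tau$ times an action gap. When gaps are of constant size, both operators lose a constant per backup, and one would expect both to lose order $H$ in total.

We test this expectation on a classical average-case model of planning, the tree with i.i.d. rewards (Karp & Pearl, 1983). It is correct for mellowmax and wrong for softmax. At a typical state, one softmax backup does lose a constant. Yet the total expected loss over arbitrarily many backups is also bounded by a constant, however small the fixed value of $\tau$.

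The reason is that a good trajectory spends almost all of its time in states of unusually high value. There one action is far ahead of the others, and softmax passes its value on nearly unchanged. A non-expansion that does this for every action must be the max operator itself.

Section 2 defines the model and Section 3 states the performance bound. Section 4 gives the two results behind it, and Section 5 treats other operators. Sections 6 and 7 discuss earlier work and open questions. Proofs are in the Supplemental Material.

## 2. Background and Notation

Fix $m\ge2$ and $\gamma\in(0,1)$. The states of the *random tree MDP* are the finite words over $\{1,\dots,m\}$, and the root is the empty word $o$. Action $a$ leads from $s$ to $sa$ and earns

$$R(s,a)=B(s,a)+\sigma Z(s,a).\tag{1}$$

The $B(s,a)$ have a common bounded law, the $Z(s,a)$ are standard normal, and all are independent. Rewards are drawn once and are known to the planner. Any $\sigma>0$ is allowed. Dividing rewards by $\sigma$ and multiplying inverse temperatures by $\sigma$ only changes units, so we set $\sigma=1$.

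The optimal value $V^*(s)$ is the supremum of the discounted returns of paths from $s$. It satisfies $V^*(s)=\max_aQ^*(s,a)$, where $Q^*(s,a)=R(s,a)+\gamma V^*(sa)$. The $j$th term of

$$\bar V=\sum_{j\ge0}\gamma^j\max_{|s|=j,\;a}|R(s,a)|\tag{2}$$

has sub-Gaussian norm $O(\gamma^j\sqrt{j+1})$. Hence $\bar V$, which dominates all returns, has all exponential moments. The optimal path $s_0=o$, $s_{j+1}=s_ja_j$ is almost surely unique.

Given an operator $\otimes:\mathbb R^m\to\mathbb R$, Q-iteration starts from $V_0=0$ and sets

$$Q_k(s,a)=R(s,a)+\gamma V_{k-1}(sa),\qquad V_k(s)=\otimes\big(Q_k(s,\cdot)\big).\tag{3}$$

The softmax and mellowmax operators are

$$sm_\tau(y)=\frac{\sum_a y_ae^{\tau y_a}}{\sum_ae^{\tau y_a}},\qquad mm_\omega(y)=\frac1\omega\log\Big(\frac1m\sum_ae^{\omega y_a}\Big).$$

For $\otimes=sm_\tau$, Eq. (3) is the iteration $\mathcal T_{\rm soft}^kQ_0$ of Song et al., with $Q_0=0$.

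At depth $j<k$, the *greedy policy* maximizes $Q_{k-j}(s,\cdot)$, and the *Boltzmann policy* picks $a$ with probability proportional to $e^{\tau Q_{k-j}(s,a)}$. The *regret* of a policy is the expected difference between $V^*(o)$ and its $k$-step discounted return. The *error* is

$$\mathcal E_k=\mathbb E[V^*(o)-V_k(o)].$$

For softmax, $V_k(o)$ exceeds $V^*(o)$ by at most a tail of the series (2). Thus $\mathcal E_k$ and $\mathbb E|V^*(o)-V_k(o)|$ have the same limit points.

**Notation.** An omitted state means the root, and $J_k$ is the return of the greedy policy. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $\Lambda(t)=\log m+\log\mathbb Ee^{tR}$. Since $\Lambda''\ge1$, there is a unique $\tau_c>0$ with $\tau_c\Lambda'(\tau_c)=\Lambda(\tau_c)$. Put $v=\Lambda'(\tau_c)$. For standard normal rewards, $\tau_c=v=\sqrt{2\log m}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend **only on $m$ and the reward law**.

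## 3. The Softmax Bellman Operator on a Random Tree

We first bound the loss of one backup in terms of how unusual the best action value is.

**Definition 1.** Let $Y$ have a continuous, strictly increasing distribution function $F_Y$. The *score* of $x$ relative to $Y$ is $z_Y(x)=\Phi^{-1}(F_Y(x))$. We write $z_*$ for the score relative to $Q^*(o,1)$.

**Lemma 2.** *Let $Y=W+Z$, where $Z$ is standard normal and $W$ is any independent random variable. Then $z_Y$ is increasing and $1$-Lipschitz. For i.i.d. copies $Y_1,\dots,Y_m$ with maximum $M$,*

$$\mathbb E\big[M-sm_\tau(Y_1,\dots,Y_m)\,\big|\,z_Y(M)=z\big]\le \ell_\tau(z):=\frac{4m}{\tau^2}\,\frac{e^{-\kappa\max(z,0)}}{\Phi(z)},$$

*where $\kappa=\min(\tau/4,1)$.*

The bound does not depend on the law of $W$. It therefore applies at every iteration, whatever the earlier backups have done to the value distribution.

### 3.1 Performance Bound

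**Theorem 3.** *Run softmax Q-iteration on the random tree MDP, with any $\gamma\in(0,1)$ and $\tau>0$.*

*(I) For every $k\ge1$,*

$$\mathcal E_k\le C\,(\tau^{-2}+\tau^{-8})+C\gamma^k(k+H).$$

*(II) If $\tau\ge1$, then*

$$c\,\tau^{-2}\le\liminf_{k\to\infty}\mathcal E_k\le\limsup_{k\to\infty}\mathcal E_k\le C\,\tau^{-2}.$$

*(III) The Boltzmann policy has regret $\mathcal E_k$, and the greedy policy has regret at most $\mathcal E_k$.*

The last term in (I) accounts for stopping after $k$ steps, and vanishes as $k\to\infty$. What remains does not involve $\gamma$. In particular, at any fixed temperature the Boltzmann policy attains the optimal reward per step as $\gamma\to1$. We do not claim that the exponent $8$ is sharp.

The theorem is an average-case statement, and some assumption on the MDP is necessary. If every state has the same nonconstant reward vector $r$, the limiting error is $H(\max_ar_a-sm_\tau(r))$.

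The tree is also the limit of finite random MDPs. Take $n$ states, and give each state–action pair an independent uniform successor and a reward as in (1). As $n\to\infty$, any fixed-depth neighborhood of the start is a tree with probability tending to one. The norm bounds on the terms of (2) hold uniformly in $n$. For fixed $\gamma$ and $k$, the errors and regrets therefore converge to their values on the tree.

## 4. Why the Horizon Disappears

### 4.1 Error Propagation by Rank

The usual analysis adds up the losses $\max_aQ_{k-j}(s_j,a)-V_{k-j}(s_j)$ along the optimal path. These depend on the action gaps of the *iterates*. Earlier errors can shrink those gaps and cause further errors. The next result removes this feedback.

**Theorem 4.** *For softmax Q-iteration,*

$$\mathcal E_k\le\sum_{j=0}^{k-1}\gamma^j\,\mathbb E\,\ell_\tau\big(z_*(V^*(s_j))\big)+\gamma^k\,\mathbb EV^*(s_k).$$

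The softmax iterates do not appear on the right. In the proof, we rearrange their values after each backup so that they are ordered like the optimal values. This leaves their law unchanged. It can only improve the comparison, because the optimal path favors states of high value.

### 4.2 Ordinary States Are Rare on the Optimal Path

Let $q$ be the upper quartile of $V^*$, so that $\mathbb P(V^*>q)=1/4$.

**Theorem 5.** *For all $\gamma\in(0,1)$ and $y\ge0$,*

$$\sum_{j\ge0}\gamma^j\,\mathbb P\big(V^*(s_j)\le q+y\big)\le C(1+y)^3.$$

Of its $H$ discounted steps, the optimal path thus spends only $O(1)$ at states of ordinary value. At height $y$ above $q$, the loss in Theorem 4 is at most $C\tau^{-2}e^{-c\kappa\sqrt y}$. This is summable against polynomial growth for every $\tau>0$, which is why Theorem 3 has no temperature threshold.

## 5. A Comparison with Non-Expansive Operators

Call $\otimes$ a *non-expansive average* if $\otimes(0)=0$ and, for all $x,y\in\mathbb R^m$ and $t\in\mathbb R$,

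$$\otimes(y+t\mathbf 1)=\otimes(y)+t,\qquad |\otimes(x)-\otimes(y)|\le\|x-y\|_\infty.$$

Examples include max, mellowmax and the $\varepsilon$-greedy backup.

**Theorem 6.** *Consider the random tree MDP.*

*(I) For every fixed non-expansive average other than max,*

$$\liminf_{\gamma\uparrow1}\ \liminf_{k\to\infty}\ \mathcal E_k/H>0.$$

*(II) For mellowmax with fixed $0<\omega<\tau_c$, the greedy policy satisfies*

$$\liminf_{\gamma\uparrow1}\ \liminf_{k\to\infty}\ \mathbb E[V^*-J_k]/H>0.$$

Part (I) alone could reflect a harmless shift of all values. Part (II) shows that below $\tau_c$ the decisions are affected too. It also covers entropy-regularized Q-iteration, whose iterates differ from those of mellowmax by constants.

*Table 1. Limiting error and regret as $H\to\infty$, at a fixed temperature.*

| Operator | Non-expansive | Error | Regret of greedy policy |
|---|---|---|---|
| Max | Yes | $0$ | $0$ |
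| Mellowmax | Yes | $\Omega(H)$ | $\Omega(H)$ if $\omega<\tau_c$ |
| Softmax | No | $O(1)$ | $O(1)$ for every $\tau>0$ |

## 6. Related Work

The closest results are the bounds of Song et al. (2019) and Pan et al. (2020). They cover all finite MDPs and grow with $H$. For finite average-reward MDPs, Lu et al. (2026) prove an error bound $Ce^{-\tau\Gamma}$ under irreducibility and an identification condition. There $\Gamma$ is the least positive action gap and $C$ depends on the MDP. On the random tree, the gaps have infimum zero. Painter et al. (2023) construct particular problems on which entropy-regularized tree search recommends poor actions. Theorem 6(II) finds such a failure for typical rewards. We know of no earlier horizon-free bound for softmax iteration on a random MDP.

The optimal value in our model is the maximum of a discounted branching random walk (Athreya, 1985; Aldous & Bandyopadhyay, 2005). Without discounting, the log-sum-exp recursion is the directed polymer of Derrida and Spohn (1988), and $\tau_c$ is its freezing point. The repulsion of extremal paths from the front goes back to Bramson (1978). Theorem 5 is a discounted version of it, proved with the standard exponential change of measure (see Shi, 2015).

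Our intuition comes from Fisher–KPP fronts, whose speed is set by their leading edge. Penington (2018) and Bouin, Henderson and Ryzhik (2020) locate such fronts for nonlocal equations that, like the softmax recursion, lack a comparison principle. The telescoping in Theorem 4 resembles the performance difference lemma (Kakade & Langford, 2002); the rearrangement is the added step. The Lipschitz property in Lemma 2 is known from randomized smoothing (Salman et al., 2019). Counting near-ties by Gaussian integration by parts is familiar from online learning (Abernethy et al., 2014).

## 7. Conclusion and Future Work

On random trees, softmax Q-iteration has horizon-free expected error at every temperature, and no non-expansive average except max shares this property.

The results concern exact backups with deterministic transitions and i.i.d. rewards. They do not address function approximation, and the constants are not optimized. Three questions remain open: the sharp order of the error as $\tau\to0$, whether the iterates converge almost surely, and whether the bound survives when the $B(s,a)$ are chosen adversarially before the noise is added.

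---

# Supplemental Material

Write $\lambda=\tau_c$ and $\epsilon=1-\gamma$. Let $F$ be the distribution function of $Q^*=Q^*(o,1)$. As a Gaussian convolution, it has a smooth, positive and bounded density. The tail function of $V^*$ is $u=1-F^m$, and its density is $p=mF^{m-1}F'$.

## A1. Proofs for Error Propagation

**Lemma A1.** *We have $\mathbb Ee^{\lambda V^*}\le e^{\lambda vH}$, and $\mathbb EV^*(s_k)\le vH+k\log m/\lambda$ for all $k\ge0$.*

*Proof.* Bounding a maximum by a sum and applying Jensen's inequality gives

$$\mathbb Ee^{\lambda V^*}\le m\,\mathbb Ee^{\lambda R}\,\mathbb Ee^{\lambda\gamma V^*}\le e^{\lambda v}\big(\mathbb Ee^{\lambda V^*}\big)^\gamma.$$

This is the first claim. The second follows from $e^{\lambda\mathbb EV^*(s_k)}\le\sum_{|s|=k}\mathbb Ee^{\lambda V^*(s)}$. ∎

Subtracting $v$ from every reward changes no policy, score or difference $V^*(s)-q$. It lowers $\mathcal E_k$, the regrets and $\gamma^k\mathbb EV^*(s_k)$ by $v\gamma^kH$. We may therefore **assume $v=0$**, that is,

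$$m\,\mathbb Ee^{\lambda R}=1,\qquad m\,\mathbb E[Re^{\lambda R}]=0.\tag{A1}$$

Lemma A1 then gives $u(x)\le e^{-\lambda x}$ and $q\le\log4/\lambda$.

*Proof of Lemma 2.* The function $I=\varphi\circ\Phi^{-1}$ is concave, since $I'=-\Phi^{-1}$. Hence

$$F_Y'(x)=\mathbb E\,I\big(\Phi(x-W)\big)\le I\big(F_Y(x)\big),$$

which gives $0<z_Y'\le1$.

The scores $N_a=z_Y(Y_a)$ are i.i.d. standard normal. Let $\hat a$ be the maximizing action and put $\delta_a=M-Y_a$. Then $\delta_a\ge N_{\hat a}-N_a$. Using $te^{-t}\le e^{-t/2}$,

$$M-sm_\tau(Y_1,\dots,Y_m)\le\sum_{a\ne\hat a}\delta_ae^{-\tau\delta_a}\le\frac1\tau\sum_{a\ne\hat a}e^{-\tau(N_{\hat a}-N_a)/2}.$$

Given $N_{\hat a}=z$, the other scores are standard normals conditioned to lie below $z$. The conditional expectation is thus at most

$$\frac{m}{\tau\,\Phi(z)}\int_0^\infty e^{-\tau t/2}\varphi(z-t)\,dt.$$

The integral is at most $2/\tau$. It is also at most $4e^{-\kappa z}/\tau$, because $\varphi(x)\le e^{-\kappa x}$ when $\kappa\le1$, and $\kappa\le\tau/4$. ∎

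Define weights by $w_0=1$ and

$$w_{j+1}(x)=m\,\mathbb E\big[(F^{m-1}w_j)(R+\gamma x)\big].\tag{A2}$$

By induction, each $w_j$ is nonnegative, nondecreasing and bounded, with a bounded continuous derivative. Let $\mathbf R_s$ denote the array of rewards in the subtree rooted at $s$.

**Lemma A2.** *For every integrable function $h$ of the reward array,*

$$\mathbb E\big[w_j(V^*)\,h(\mathbf R_{s_1})\big]=\mathbb E\big[w_{j+1}(V^*)\,h(\mathbf R_o)\big].\tag{A3}$$

*Consequently, $\mathbb E\,h(\mathbf R_{s_j})=\mathbb E[w_j(V^*)h(\mathbf R_o)]$.*

*Proof.* By symmetry, the left side of (A3) is $m$ times the contribution of the event $\{a_0=1\}$. Given $R(o,1)$ and $\mathbf R_1$, this event has probability $F(Q^*)^{m-1}$. On it, $V^*=Q^*=R(o,1)+\gamma V^*(1)$. Integrating over $R(o,1)$ gives (A3).

The second claim follows by induction. Apply the case $j$ to the function $\mathbf R_o\mapsto h(\mathbf R_{s_1})$, and then use (A3). ∎

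*Proof of Theorem 4.* For an integrable random variable $X$, let $X^\uparrow$ be its quantile function. Put $\hat w_j=w_j\circ(V^*)^\uparrow$ and

$$\langle X\rangle_j=\int_0^1\hat w_j(t)\,X^\uparrow(t)\,dt.$$

This depends only on the law of $X$. Since $\hat w_j$ is nondecreasing, the Hardy–Littlewood rearrangement inequality gives

$$\mathbb E[\hat w_j(U)X]\le\langle X\rangle_j\tag{A4}$$

for every uniform variable $U$ on the same probability space. Equality holds if $X=X^\uparrow(U)$.

Fix $j<k$, and let $X$ have the law of $V_{k-j-1}$. Let $Y_a=R(o,a)+\gamma X_a$, where the $X_a$ are i.i.d. copies of $X$, independent of $R(o,\cdot)$. Put $M=\max_aY_a$ and $X'=sm_\tau(Y_1,\dots,Y_m)$. Then $X'$ has the law of $V_{k-j}$.

*(i) The max step.* We may realize the copies as $X_a=X^\uparrow\big(F(V^*(a))^m\big)$. Following the optimal action gives

$$M\ge V^*-\gamma\big(V^*(a_0)-X_{a_0}\big).$$

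Multiply by $w_j(V^*)$ and take expectations. Use (A4) with $U=F(V^*)^m$ on the left. Use (A3) and the equality case of (A4) on the right. The result is

$$\langle M\rangle_j\ge\langle V^*\rangle_j-\gamma\big(\langle V^*\rangle_{j+1}-\langle X\rangle_{j+1}\big).$$

*(ii) The softmax step.* Now take $U=F_Y(M)^m$, so that $M=M^\uparrow(U)$. By (A4) and Lemma 2,

$$\langle M\rangle_j-\langle X'\rangle_j\le\mathbb E\big[\hat w_j(U)(M-X')\big]\le\int_0^1\hat w_j(t)\,\ell_\tau\big(\Phi^{-1}(t^{1/m})\big)\,dt.$$

Substituting $t=F(x)^m$ turns the integral into $\mathbb E[w_j(V^*)\ell_\tau(z_*(V^*))]$. By Lemma A2, this equals $\mathbb E\,\ell_\tau(z_*(V^*(s_j)))$.

Set $d_j=\langle V^*\rangle_j-\langle V_{k-j}\rangle_j$. The two steps give

$$d_j\le\gamma d_{j+1}+\mathbb E\,\ell_\tau\big(z_*(V^*(s_j))\big).$$

Since $d_0=\mathcal E_k$ and $d_k=\mathbb EV^*(s_k)$, iterating proves the theorem. ∎

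## A2. Proofs for the Optimal Path

Let $G=\sum_j\gamma^jw_j$. By Lemma A2, the measure $\mu=\sum_j\gamma^j\,\mathrm{Law}(V^*(s_j))$ has density $Gp$ and total mass $H$. The function $G$ is nondecreasing, and hence finite everywhere. We use two inequalities:

$$G(x)\ge\gamma\,m\,\mathbb E\big[((1-u)G)(R+\gamma x)\big],\tag{A5}$$

$$u(x)\ge(1-u(x))\,m\,\mathbb E\,u\big((x-R)/\gamma\big).\tag{A6}$$

The first comes from summing (A2) and using $F^{m-1}\ge1-u$. The second comes from $1-F^m\ge mF^{m-1}(1-F)$ and $1-F(x)=\mathbb E\,u((x-R)/\gamma)$.

**Lemma A3.** *For $y\ge0$, we have $u(q+y)\le Ce^{-cy}$.*

*Proof.* Choose $K_0>0$ with $\mathbb P(R\ge-K_0)\ge5/6$. If $q\le x\le-K_0$, then $(x+K_0)/\gamma\le x+K_0$, and (A6) gives

$$u(x)\ge\tfrac34\cdot2\cdot\tfrac56\,u(x+K_0)=\tfrac54\,u(x+K_0).$$

Iterating proves the claim when $q+y\le0$.

Now let $x=q+y>0$. If $q\ge0$, then $u(x)\le e^{-\lambda x}\le e^{-\lambda y}$. If $q<0$, then

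$$u(x)\le\min\{u(0),e^{-\lambda x}\}\le\min\{Ce^{-c|q|},e^{-\lambda x}\},$$

and one of $|q|$ and $x$ is at least $y/2$. ∎

**Lemma A4.** *For each fixed $y\ge0$, $G(q+y)$ is bounded uniformly in $\gamma$.*

*Proof.* Let $\zeta_j=\mathbb EZ(s_j,a_j)$, with $\zeta_{-1}=0$, and let $g_j=F^{m-1}w_j$. Lemma A2, symmetry and Gaussian integration by parts give

$$\zeta_j=m\,\mathbb E\big[Z(o,1)\,g_j(Q^*)\big]=m\,\mathbb Eg_j'(Q^*).$$

Differentiating (A2) shows that $\mathbb Ew_j'(V^*)=\gamma\zeta_{j-1}$. Expanding $g_j'$, we obtain

$$\zeta_j=\mathbb Ew_j'(V^*)+m(m-1)\int w_jF^{m-2}(F')^2\ \ge\ \gamma\zeta_{j-1}+\frac12\int w_j\,p^2.$$

Lemma A1, applied to the tree with rewards $Z$, bounds the expected supremum of $\sum_j\gamma^jZ$ over all paths by $H\sqrt{2\log m}$. Multiplying the last display by $\gamma^j$ and summing therefore gives

$$\int Gp^2\le2(1-\gamma^2)\sum_j\gamma^j\zeta_j\le4\sqrt{2\log m}.\tag{A7}$$

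The score $z_*(q)=\Phi^{-1}((3/4)^{1/m})$ does not depend on $\gamma$. By Lemma 2,

$$u(q+y)\ge1-F(q+y)\ge\alpha:=\bar\Phi\big(z_*(q)+y\big).$$

By Lemma A3, there is an $L$ independent of $\gamma$ with $u(q+y+L)\le\alpha/2$. So $p$ has mass at least $\alpha/2$ on $[q+y,q+y+L]$. Cauchy–Schwarz gives $\int Gp^2\ge G(q+y)\,\alpha^2/(4L)$, and (A7) completes the proof. ∎

The next lemma shows that the exponential growth of $G$ is cancelled by the decay of $u$.

**Lemma A5.** *There is a constant $c_1>0$ such that, whenever $y\ge0$ and $\epsilon y^3\le c_1$,*

$$G(q+y)\le C(1+y)e^{\lambda y},\qquad u(q+y)\le C(1+y)e^{-\lambda y}.$$

*Proof.* Let $y_0\ge1$ be a constant chosen below. Fix $L\ge1$ with $\epsilon L^3\le c_1$, and put

$$x_0=q+y_0,\qquad\eta=2\epsilon\,(\log4/\lambda+y_0+L).$$

We choose $c_1$ after $y_0$, small enough that $\gamma\ge1/2$ and $\eta\le1$. For every $x\le x_0+L$ we then have $\gamma x\ge x-\eta$ and $x/\gamma\le x+\eta$.

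*(i) Two supersolutions.* Let $h_+=(1-u)G$, which is nondecreasing, and $h_-(x)=u(x/\gamma)$, which is nonincreasing. Apply (A5) at $x$ and (A6) at $x+\eta$. For $x\le x_0+L$, this gives

$$h_\pm(x)\ge\gamma\,(1-u(x))\,m\,\mathbb E\,h_\pm\big(x\pm(R-\eta)\big).$$

Let $\xi$ have the law defined by $\mathbb Eh(\xi)=m\,\mathbb E[e^{\lambda R}h(R)]$. By (A1), this is a probability law with mean zero. Fix either sign and set

$$X=\pm(\xi-\eta),\qquad\psi(t)=e^{\mp\lambda t}h_\pm(x_0+t),\qquad\rho(t)=\gamma e^{-\lambda\eta}\big(1-u(x_0+t)\big).$$

Then

$$\psi(t)\ge\rho(t)\,\mathbb E\psi(t+X),\qquad0\le t\le L.\tag{A8}$$

Exponential tilting keeps $B$ bounded and independent of $Z$, and it only shifts $Z$. So $X$ is a standard normal plus an independent variable bounded by a constant $b$, uniformly in $\eta\le1$. Also $|\mathbb EX|=\eta$, and $\rho\ge\rho_0:=\frac38e^{-\lambda}$ on $[0,L]$.

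*(ii) A subsolution.* Define $\chi(t)=t-\log(1+t)+t^2/L$ for $t\ge0$, and $\chi(t)=0$ for $t<0$. This function is convex. For $t\in[0,L]$ we have $\chi(t)\le2t$ and $0\le\chi'(t)\le3$. Moreover, $\chi''\ge r(t):=(2+t)^{-2}+1/L$ on $(t,t+1)$. Therefore

$$\chi(t+X)\ge\chi(t)+\chi'(t)X+\tfrac12r(t)\,\mathbf 1\{X\ge1\}.$$

Put $c_0=\rho_0\bar\Phi(1+b)/2$. Since $1-\rho(t)\le\epsilon+\lambda\eta+u(x_0+t)$,

$$\rho(t)\,\mathbb E\chi(t+X)-\chi(t)\ \ge\ c_0r(t)-2t\,u(x_0+t)-3\eta-2L(\epsilon+\lambda\eta).$$

By Lemma A3, we can fix $y_0$ so that $2t\,u(x_0+t)\le c_0(2+t)^{-2}$ for all $t\ge0$. Next, $3\eta+2L(\epsilon+\lambda\eta)\le C\epsilon L^2$, which is at most $c_0/L$ once $c_1$ is small. Hence

$$\chi(t)\le\rho(t)\,\mathbb E\chi(t+X),\qquad0\le t\le L.\tag{A9}$$

*(iii) Optional stopping.* Let $S_n$ be a random walk with $S_0=1$ and steps distributed as $X$. Let $\nu$ be its exit time from $[0,L]$, which is almost surely finite. Put $\Pi_n=\prod_{i<n}\rho(S_i)\le1$. By (A8) and (A9), when stopped at $\nu$, the process $\Pi_n\psi(S_n)$ is a nonnegative supermartingale and $\Pi_n\chi(S_n)$ is a submartingale.

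With $K=2b+1$ and any $t\ge0$,

$$\mathbb P(X>t+K)\le\bar\Phi(t+b+1)\le\tfrac12\bar\Phi(t+b)\le\tfrac12\mathbb P(X>t).$$

Condition on $S_\nu>L$, on $\nu$, and on the path before time $\nu$, which determines $\Pi_\nu$. The overshoot $S_\nu-L$ then exceeds $iK$ with probability at most $2^{-i}$, for each integer $i\ge0$. In particular, the conditional mean of $\chi(S_\nu)$ is at most $CL$.

Let $A=\mathbb E[\Pi_\nu;\,S_\nu>L]$. The stopped submartingale is dominated by the integrable variable $\chi(L)+\chi(S_\nu)$, so

$$1-\log2\le\chi(1)\le\mathbb E[\Pi_\nu\chi(S_\nu)]\le CLA.$$

Fatou's lemma for the supermartingale gives

$$\psi(1)\ge\mathbb E[\Pi_\nu\psi(S_\nu)]\ge\frac A2\inf_{[L,L+K]}\psi.$$

We have $\psi(1)\le C$, by Lemma A4 for the sign $+$ and by $u\le1$ for the sign $-$. Thus $\inf_{[L,L+K]}\psi\le CL$.

*(iv) Conclusion.* By monotonicity of $h_\pm$, together with $h_+\ge\frac34G$ on $[q,\infty)$ and $(x_0+L+K)/\gamma\le x_0+L+1+2K$,

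$$G(x_0+L)\le CLe^{\lambda L},\qquad u(x_0+L+1+2K)\le CLe^{-\lambda L}.$$

For $y\ge y_0+2+2K$, take $L=y-y_0$ in the first bound and $L=y-y_0-1-2K$ in the second. Smaller $y$ are covered by Lemma A4 and $u\le1$. ∎

*Proof of Theorem 5.* Let $n=\lfloor y\rfloor+1$. If $\epsilon n^3>c_1$, the total mass of $\mu$ is $H\le n^3/c_1$. Otherwise, Lemma A5 gives

$$\mu\big((-\infty,q+n]\big)\le G(q)+\sum_{i=0}^{n-1}G(q+i+1)\,u(q+i)\le Cn^3.\qquad∎$$

## A3. Proof for the Performance Bound

*Proof of Theorem 3.* (I) By Theorem 4 and Lemma A1, it suffices to bound $\int\ell_\tau(z_*(x))\,\mu(dx)$. Recall that $\Phi(z_*(x))=F(x)$.

Since $\mathbb E[1/F(V^*)]=m/(m-1)\le2$, the region $x\le q$ contributes at most $8m\tau^{-2}G(q)\le C\tau^{-2}$.

For $x=q+y$ with $y>0$, we have $F(x)\ge3/4$, so $z=z_*(x)>0$. By Lemma A3,

$$\varphi(z+1)\le\bar\Phi(z)\le u(x)\le Ce^{-cy}.$$

Hence $z\ge c\sqrt y-C$. Since $\kappa\le1$, it follows that $\ell_\tau(z)\le C\tau^{-2}e^{-c\kappa\sqrt y}$. By Fubini's theorem and Theorem 5,

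$$\int_{x>q}e^{-c\kappa\sqrt{x-q}}\,\mu(dx)=\int_0^\infty e^{-t}\,\mu\Big(\big(q,\,q+(t/c\kappa)^2\big]\Big)\,dt\le C\kappa^{-6}.$$

Finally, $\tau^{-2}\kappa^{-6}\le C(\tau^{-2}+\tau^{-8})$.

(II) The upper bound follows from (I). For the lower bound, note that $\max_aQ_k(o,a)$ is at most the best $k$-step return, which tends to $V^*$ in $L^1$. It therefore suffices to show that, for all large $k$,

$$\mathbb E\big[\max_aQ_k(o,a)-V_k\big]\ge c\tau^{-2}.$$

Lemma A3 gives $\mathbb P(q<V^*\le q+C)\ge1/8$. Part (I) gives $\mathbb E|V^*-V_{k-1}|\le C$ for $\tau\ge1$ and large $k$. By Markov's inequality, $\mathbb P(|V_{k-1}-q|\le C)\ge1/16$ for a larger $C$. Because of the Gaussian term in (1), the independent variables $y_a=Q_k(o,a)-\gamma q$ then have joint density at least $c$ on $[0,3]^m$.

Consider the subset of this cube where

$$y_1\in[2,3],\qquad y_1-y_2\in[1/(2\tau),\,1/\tau],\qquad y_a\in[0,1]\ \text{ for }a\ge3.$$

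Its volume is $1/(2\tau)$. On it, action 2 has softmax weight at least $1/(em)$, so $\max_ay_a-sm_\tau(y)\ge1/(2em\tau)$. This proves the lower bound.

(III) Eq. (3) is the evaluation recursion of the Boltzmann policy, so its return given the rewards is $V_k$. For the greedy action $\hat a$, induction on $k$ gives

$$J_k(s)=R(s,\hat a)+\gamma J_{k-1}(s\hat a)\ge Q_k(s,\hat a)\ge V_k(s).\qquad∎$$

## A4. Proofs for the Comparison

Let $S(s)$ be the undiscounted sum of rewards from $o$ to $s$. We use two classical results on branching random walks (see Shi, 2015). Almost surely, as $n\to\infty$,

$$\frac1n\max_{|s|=n}S(s)\to v,\qquad\frac1n\log\sum_{|s|=n}e^{\omega S(s)}\to\Lambda(\omega)\quad(0<\omega<\lambda).\tag{A10}$$

The first is the Hammersley–Kingman–Biggins theorem. The second follows from the positivity of the limit of the additive martingale (Biggins, 1977).

Let $W_k$ be the iterates of (3) for $\otimes(y)=\omega^{-1}\log\sum_ae^{\omega y_a}$. Recall that $v=0$.

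**Lemma A6.** *As $\gamma\uparrow1$, $\mathbb EV^*\ge-o(H)$. For $0<\omega<\lambda$, also $\liminf_k\mathbb EW_k\ge(\Lambda(\omega)/\omega-o(1))H$.*

*Proof.* For every distribution $\pi$ on actions,

$$\omega^{-1}\log\sum_ae^{\omega y_a}\ge\sum_a\pi_ay_a+\mathrm{Ent}(\pi)/\omega.$$

So $W_k$ is at least the $k$-step return of any policy, with this entropy bonus added at each step.

Fix $n$. In each successive block of $n$ steps, choose a path with probability proportional to the exponential of $\omega$ times its undiscounted reward in that block. Each block sees fresh rewards. The expected reward plus bonus at step $i$ of a block is therefore a number $r_i$ that depends on neither the block nor $\gamma$. By the chain rule for entropy,

$$\sum_{i<n}r_i=\omega^{-1}\,\mathbb E\log\sum_{|s|=n}e^{\omega S(s)}.$$

Consequently,

$$\liminf_k\frac{\mathbb EW_k}{H}\ge\frac{1-\gamma}{1-\gamma^n}\sum_{i<n}\gamma^ir_i\ \longrightarrow\ \frac1{n\omega}\,\mathbb E\log\sum_{|s|=n}e^{\omega S(s)}\quad\text{as }\gamma\uparrow1.$$

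Now let $n\to\infty$, using (A10) and Fatou's lemma. Fatou's lemma applies because the logarithm is at least $\omega S$ along one fixed ray, and there $S/n$ converges almost surely and in $L^1$. Choosing the best path in each block proves the claim for $V^*$ in the same way. ∎

We also use the following consequence of Jensen's inequality. If $X_0=0$ and

$$\mathbb Ee^{\lambda X_k}\le e^{\lambda\alpha}\,\mathbb Ee^{\lambda\gamma X_{k-1}}\ \text{ for all }k\ge1,\quad\text{then}\quad\mathbb EX_k\le\alpha(1-\gamma^k)H.\tag{A11}$$

*Proof of Theorem 6.* (I) A non-expansive average is monotone. Indeed, if $x\le y$ and $t=\|y-x\|_\infty/2$, then $\|x+t\mathbf 1-y\|_\infty\le t$, so $\otimes(x)+t\le\otimes(y)+t$. In particular, $\otimes\le\max$.

Since $\otimes\ne\max$, after shifting and relabeling there is an $x$ with $x_1=\max_ax_a=0$ and $\otimes(x)=-\delta<0$. Put $L=-\min_ax_a$ and $\theta=\min\{1-e^{-\lambda\delta},e^{-\lambda L}\}$. We claim that, for all $y$,

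$$e^{\lambda\otimes(y)}\le\sum_ae^{\lambda y_a}-\theta e^{\lambda y_1}.\tag{A12}$$

If $y_a\le y_1-L$ for all $a\ne1$, then $y\le x+y_1\mathbf 1$, so $\otimes(y)\le y_1-\delta$ and (A12) holds. Otherwise two coordinates of $y$ are at least $y_1-L$. The sum then exceeds its largest term by at least $e^{\lambda(y_1-L)}$, and (A12) holds again.

Taking expectations and using (A1),

$$\mathbb Ee^{\lambda V_k}\le(1-\theta/m)\,\mathbb Ee^{\lambda\gamma V_{k-1}}.$$

By (A11), $\limsup_k\mathbb EV_k\le-\theta H/(m\lambda)$. Lemma A6 completes part (I).

(II) Mellowmax has the same greedy policy as the iteration $W_k$. Let $Y_a=R(o,a)+\gamma W_{k-1}(a)$, let $\hat a$ maximize $Y_a$, and put $D=W_k-Y_{\hat a}$. Then $0\le D\le\log m/\omega$. For $\beta\in(0,1)$, the variable $X_k=(1-\beta)J_k+\beta W_k$ satisfies

$$X_k(o)=R(o,\hat a)+\gamma X_{k-1}(\hat a)+\beta D.$$

By symmetry and the independence of the subtrees,

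$$\mathbb Ee^{\lambda X_k}=m\,\mathbb E\Big[e^{\lambda(R(o,1)+\gamma X_{k-1}(1))}\,\Gamma(Y_1)\Big],\tag{A13}$$

where $\Gamma(y)=\mathbb E\big[e^{\lambda\beta D}\mathbf 1\{\hat a=1\}\mid Y_1=y\big]$.

By (A1), the strictly convex function $\Lambda$ has its minimum $0$ at $\lambda$. Hence $\delta:=\Lambda(\omega)/(4\omega)>0$. Let $P(y)=\mathbb P(\hat a\ne1\mid Y_1=y)$. We claim that there is a $C_\delta$, independent of $y$, $k$ and $\gamma$, such that

$$\mathbb E\big[D\,\mathbf 1\{\hat a=1\}\mid Y_1=y\big]\le\delta+C_\delta P(y).\tag{A14}$$

To see this, put $z=z_Y(y)$ and $N_a=z_Y(Y_a)$. On $\{\hat a=1\}$, the Lipschitz property in Lemma 2 gives

$$D\le\frac1\omega\sum_{a\ge2}e^{\omega(Y_a-y)}\le\frac1\omega\sum_{a\ge2}e^{\omega(N_a-z)}.$$

The left side of (A14) is thus at most $m\omega^{-1}e^{\omega^2/2-\omega z}$. This is at most $\delta$ when $z\ge z_\delta$, for a suitable $z_\delta$. When $z<z_\delta$, we have $P(y)\ge\bar\Phi(z_\delta)$. So (A14) holds with $C_\delta=\log m/(\omega\bar\Phi(z_\delta))$.

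Choose $\beta$ so small that $\lambda\beta\log m\le\omega$ and $2\lambda\beta C_\delta\le1$. Since $e^t\le1+2t$ on $[0,1]$,

$$\Gamma(y)\le1-P(y)+2\lambda\beta\big(\delta+C_\delta P(y)\big)\le e^{2\lambda\beta\delta}.$$

By (A13), (A1) and (A11), $\mathbb EX_k\le2\beta\delta H$. Lemma A6 gives $\liminf_k\mathbb EW_k\ge(4\delta-o(1))H$. Therefore

$$\limsup_k\mathbb EJ_k\le-\frac{\beta}{1-\beta}\,\big(2\delta-o(1)\big)H.$$

Since $\mathbb EV^*\ge-o(H)$, part (II) follows. ∎
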